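# Mutually unbiased bases as extremal probes among arbitrary state ensembles in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Semre and Frankel proved that a complete system of mutually unbiased bases (MUBs) gives the stochastically largest sampled maximum of an isotropic Gaussian Hamiltonian, provided that its competitors are unions of $d+1$ orthonormal bases. We allow arbitrary competitors. For all sufficiently large $d$, the maximum over any $d(d+1)$ pure or mixed states is dominated by the MUB law in increasing convex order, and only complete MUB systems attain the MUB Gaussian width. For pure states and every $d\ge3$, we also compare the distribution functions, with a stability term, at all standardized thresholds $t\ge\max\{t_0,\sqrt{3.6\log d}\}$, where $t_0$ is an absolute constant. For large $d$ this omits only a lower tail of MUB probability at most $\exp(-d^{1/6})$.

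## 1. Introduction

Orthonormal bases of $\mathbb C^d$ are mutually unbiased when all transition probabilities between different bases equal $1/d$. A complete system has $d+1$ bases, hence $N=d(d+1)$ states, and one exists whenever $d$ is a prime power [2]. We ask whether these $N$ states are the best $N$ states for finding a large expectation value of a random observable.

Let $H$ be a standard Gaussian element of the traceless Hermitian matrices with the Hilbert–Schmidt inner product. For a list $\mathcal S=(\varrho_1,\dots,\varrho_N)$ of density matrices, with repetitions allowed, put
$$
\xi_i=\sqrt{\tfrac d{d-1}}\operatorname{Tr}(H\varrho_i),\qquad M_{\mathcal S}=\max_i\xi_i,\qquad W(\mathcal S)=\mathbb EM_{\mathcal S}.
$$
The prefactor gives unit variance for pure states. A complete MUB system produces $d+1$ independent blocks of $d$ variables, with correlation $-1/(d-1)$ inside each block. Let $M_*$ be the maximum of such a Gaussian vector and $W_*=\mathbb EM_*$. These are defined whether or not a complete system exists.

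Semre and Frankel [1] used the centered Gaussian correlation inequality of Nakamura and Tsuji [3] to prove
$$
\mathbb P(M_{\mathcal S}\le t)\ge\mathbb P(M_*\le t)\tag{1}
$$
for all $t$ when $\mathcal S$ is a union of $d+1$ orthonormal bases. They treat arbitrary lists only for the qubit width, and note that their theorem does not give unrestricted optimality for $d\ge3$.

We prove two results with no basis assumption. Write $t_d=\sqrt{(18/5)\log d}$.

* For every $d\ge3$ and every list of $N$ pure states, (1) holds for $t\ge\max\{t_0,t_d\}$, with $t_0$ absolute. It is strict there unless the list is a complete MUB system (Theorem 7). For large $d$, the omitted range has $\mathbb P(M_*\le t_d)\le\exp(-d^{1/6})$.
* For all sufficiently large $d$, every list of $N$ pure or mixed states, and every nondecreasing convex $\Theta$,
$$
\mathbb E\,\Theta(M_{\mathcal S})\le\mathbb E\,\Theta(M_*).\tag{2}
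$$
Moreover, $W(\mathcal S)=W_*$ only for complete MUB systems (Theorem 8).

Thus complete MUB systems are exactly the maximizers of Gaussian width among $N$-state ensembles in every sufficiently large prime-power dimension.

The closest unrestricted comparison is Mulgund's theorem that the regular simplex has the stochastically largest Gaussian maximum [4, 5]. It settles the problem for $d^2$ pure states when a SIC-POVM exists. For $N$ states the simplex needs $N-1$ real dimensions and only $d^2-1$ are available, so the rank constraint decides the problem. Complete MUB systems are also known to minimize a large class of pair energies [7] and to be optimal approximate $3$-designs among $1$-designs of their size [8]. Those objectives are sums over pairs, whereas the law of a maximum involves interactions of every order.

Our proof controls these interactions. We center the event $\{\max_i\xi_i\le t\}$ by an exponential tilt, an idea used by Mulgund [4] and, in the variational form adopted here, by Courtade [6]. The logarithm of the centered probability decreases when a row of correlations is contracted. This is a one-sided analogue of a theorem of Šidák [9], and it reduces the problem to weakly correlated vectors. For these, a cavity argument of the kind used for spin glasses shows that the Hessian in the correlations is very close to that of a pair energy. A quantitative form of the rigidity theorem of Matolcsi and Weiner [10] then shows that the gain in pair energy exceeds the error.

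Section 2 treats the geometry of state lists, and Section 3 the centered probability. Section 4 proves the two theorems and states their limits. Bounded dimensions are handled in Appendix A.

## 2. State lists and the induced Gaussian process

Throughout, $d\ge3$ and $\varepsilon=1/(d-1)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is the Frobenius norm, and sums over $i\ne j$ run over ordered pairs.

### 2.1 Correlation defects and rigidity

For pure states $\psi_1,\dots,\psi_N$, the correlation matrix $G$ of $\xi$ has off-diagonal entries $\rho_{ij}=(d|\langle\psi_i|\psi_j\rangle|^2-1)/(d-1)$. We use only two of its properties:
$$
\rho_{ij}\ge-\varepsilon,\qquad \operatorname{rank}G\le d^2-1=\frac N{1+\varepsilon}.\tag{3}
$$
Let $G_*$ be the block correlation matrix defining $M_*$. Label the states so that $\Delta=G-G_*$ has least norm, and set
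$$
D(\mathcal S)=\min\{1,\|\Delta\|^2/d\}.
$$
This vanishes exactly for complete MUB systems. Define
$$
e_1=\mathbf 1^{\mathsf T}G\mathbf 1,\qquad e_2=\sum_{i\ne j}\rho_{ij}^2-N\varepsilon,\qquad e_3=\sum_{i\ne j}\rho_{ij}^2(\rho_{ij}+\varepsilon).
$$
All three are nonnegative. For $e_2$ this follows from $\|G\|^2\ge(\operatorname{Tr}G)^2/\operatorname{rank}G$. All three vanish at $G_*$, so
$$
\sum_{i,j}\Delta_{ij}=e_1,\qquad 2\langle G_*-I,\Delta\rangle=e_2-\|\Delta\|^2.\tag{4}
$$

**Lemma 1 (Quantitative rigidity).** *If $e_2\le1$, then $\|\Delta\|^2\le Cd(e_2+e_3)$.*

*Proof.* Put $k=d+1$ and $h=d^3(e_2+e_3)$. Let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace of $\ker G$, and set
$$
E=\frac G{1+\varepsilon}-(I-\Pi),\qquad Y=dI-(d-1)G=d(\Pi-E).
$$
Then $\Pi E=0$, and expanding the square gives $\|E\|^2=e_2/(1+\varepsilon)^2\le1$. The matrix $Y$ has unit diagonal and entries at most one.

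*Rounding.* Let $Z_{ij}=\mathbf 1\{Y_{ij}>1/2\}$, viewed as a graph with loops. For $y\le1$ we have $(y-\mathbf 1\{y>1/2\})^2\le2y^2(1-y)$. Hence $\|Y-Z\|^2\le2d^3e_3$ and $\|Z-d\Pi\|^2\le4h$.

Call $i$ exceptional if $|d\Pi_{ii}-1|=d|E_{ii}|>1/10$. The number of ones in an exceptional row is at most
$$
2|(Z-d\Pi)_{i\cdot}|^2+2d^2\Pi_{ii}\le2|(Z-d\Pi)_{i\cdot}|^2+220d^3E_{ii}^2 .
$$
Deleting all non-loop edges at exceptional vertices therefore gives a matrix $Z'$ with $\|Z'-d\Pi\|^2\le Ch$.

*Clustering.* Call a triple of vertices open if exactly two of its three pairs are edges of $Z'$. Its submatrix in $Z'$ has the eigenvalue $1-\sqrt2$, whereas $d\Pi\succeq0$. The squared distance between the two $3\times3$ submatrices is thus at least $0.17$, and the diagonal contributes at most $0.03$. So the weights $x_{ij}=(Z'-d\Pi)_{ij}^2$ sum to at least $1/15$ over the three pairs of each open triple.

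We use the pivot procedure of Ailon, Charikar and Newman [11]. Choose a uniformly random remaining vertex, remove it with its remaining neighbors as one cluster, and repeat. A pair is classified differently from $Z'$ exactly when the third vertex of an open triple containing it is chosen while all three remain.

Let $\pi_T$ be the probability that some vertex of the open triple $T$ is chosen while all three remain. The three vertices are equally likely, and each pair is misclassified at most once, so $\sum_{T\supset\{i,j\}}\pi_T\le3$. The expected number of misclassified pairs is therefore
$$
\sum_T\pi_T\le15\sum_T\pi_T\sum_{\{i,j\}\subset T}x_{ij}\le45\sum_{i<j}x_{ij}.
$$
Consequently some partition has a same-cluster indicator matrix $Z''$ with $\|Z''-d\Pi\|^2\le Ch$.

*Balancing.* Let $n_1\ge n_2\ge\cdots$ be the cluster sizes, padded with zeros. These are the eigenvalues of $Z''$, so the Hoffman–Wielandt inequality gives
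$$
\sum_{a\le k}(n_a-d)^2+\sum_{a>k}n_a^2\le Ch.\tag{5}
$$
We claim that $r=\sum_{a\le k}(d-n_a)_+\le Ch/d$. The terms with $n_a<d/2$ are controlled by (5). For the others, let $v_a$ be the normalized indicator of the cluster and $\gamma_a=|(I-\Pi)v_a|^2$. Since $Y_{ij}\le1$,
$$
n_a\ge v_a^{\mathsf T}Yv_a\ge d(1-2\gamma_a).
$$
Also $n_a^2\gamma_a\le|(Z''-d\Pi)v_a|^2$, so these $\gamma_a$ sum to at most $Ch/d^2$. The claim follows.

Move $r$ vertices to obtain $k$ clusters of size $d$. The number of entries of $Z''$ that change is at most
$$
2dr+2\sum_{a\le k}n_a(n_a-d)_++\sum_{a>k}n_a^2\le4dr+Ch\le Ch.
$$
The new indicator matrix $Z_*$ satisfies $\|Y-Z_*\|^2\le Ch$. In the corresponding labeling, $Y-Z_*=-(d-1)(G-G_*)$. ∎

### 2.2 The pair energy

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a threshold $t>0$ write $\theta=\varphi(t)$, $q=1-\Phi(t)$, and
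$$
p(r)=\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}},\qquad w(\rho)=\int_0^\rho(p(r)-\theta^2)\,dr,\qquad\mathcal E(G)=\frac12\sum_{i\ne j}w(\rho_{ij}).
$$
Here $p(r)$ is the bivariate normal density with correlation $r$ at $(t,t)$. By Plackett's identity, (8) below,
$$
\mathbb P(\xi_i>t,\ \xi_j>t)=q^2+\theta^2\rho_{ij}+w(\rho_{ij}).\tag{6}
$$
Put $\alpha=w(-\varepsilon)/\varepsilon^2$, so that $2\mathcal E(G_*)=\alpha N\varepsilon$. The next lemma is an interpolation bound of the type used in [7].

**Lemma 2 (Energy gap).** *For $t$ above an absolute constant, $c\theta^2\le\alpha\le t^2\theta^2/2$ and*
$$
w(\rho)\ge\alpha\rho^2+c\theta^2\rho^2(\rho+\varepsilon)\qquad(-\varepsilon\le\rho\le1/2).
$$
*In particular, if $G$ satisfies (3) and all $\rho_{ij}\le1/2$, then*
$$
\mathcal E(G)-\mathcal E(G_*)\ge c\theta^2(e_2+e_3).\tag{7}
$$
*For fixed $\eta\in(0,1/2]$, we have $w(\eta)/(t^2\theta^2)\to\infty$ as $t\to\infty$.*

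*Proof.* We have $p'/p=t^2/(1+r)^2+r/(1-r^2)$. Hence $p'\ge ct^2p$ and $p''\ge ct^4p$ on $[-1/2,1/2]$ for large $t$. Also $p(r)\ge e^{-2}\theta^2$ on $[-t^{-2},1/2]$. The function $\chi(\rho)=w(\rho)/\rho^2$ satisfies
$$
\chi(\rho)=\int_0^1(1-s)p'(s\rho)\,ds,\qquad\chi'(\rho)=\int_0^1s(1-s)p''(s\rho)\,ds .
$$
Keeping only $s\le t^{-2}$ gives $\chi,\chi'\ge c\theta^2$ on $[-1/2,1/2]$. Since $\alpha=\chi(-\varepsilon)$ and $\chi(0)=t^2\theta^2/2$, the inequalities follow. Finally,
$$
w(\eta)\ge\tfrac\eta2\big(p(\eta/2)-\theta^2\big)\ge\tfrac\eta2\theta^2\big(e^{\eta t^2/3}-1\big).\qquad∎
$$

### 2.3 Derivatives of orthant probabilities

In this subsection $G$ is any positive definite matrix with diagonal at most one, and $\xi\sim N(0,G)$. Put $P(G,b)=\mathbb P(\xi\le b)$ and $f=\log P$. Subscripts on $P$ and $f$ denote derivatives in $b$, and $P_U$ is differentiated once in each index of the set $U$. Plackett's identity [12] gives the derivative in $G$ in a symmetric direction $B$:
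$$
\partial_BP=\tfrac12\sum_{i,j}B_{ij}P_{ij}.\tag{8}
$$

Let $\varphi_U$ be the density of $\xi_U$. Put $\beta=G_{U^cU}G_U^{-1}$ and $\zeta=\xi_{U^c}-\beta\xi_U$. Gaussian regression gives
$$
P_U(b)=\varphi_U(b_U)\,\mathbb P(\zeta\le b_{U^c}-\beta b_U).\tag{9}
$$
For $i\in U$, the second factor is constant in the direction of the $i$th column of $G$. Thus
$$
\sum_jG_{ij}\,\partial_jP_U=-b_iP_U\qquad(i\in U).\tag{10}
$$
Solving (10) for $(\partial_iP_U)_{i\in U}$ and iterating gives the following reduction.

**(R)** A derivative of $P$ of order at most four is a linear combination of those $P_U$ for which $|U|\le4$ and $U$ contains all differentiated indices. The coefficient of $P_U$ has modulus at most $C(1+|b|_\infty)^4\sigma_U^{-4}$, where $\sigma_U$ is the least eigenvalue of $G_U$.

By Prékopa's theorem, $f$ and the logarithm of the second factor in (9) are concave in $b$. We also need a one-dimensional bound.

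**(L)** If a probability density on $\mathbb R$ is $\varphi$ times a log-concave function and has mean $m$, then its value at $m+s$ is at most $e^{-(s-1)^2/2}$ for $s\ge3$.

Indeed, this law and all its exponential tilts have variance at most one [13], so its mass above $m+s-1$ is at most $e^{-(s-1)^2/2}$. The mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean [14], so the density is nonincreasing on $[m+s-1,m+s]$.

## 3. Centered orthant probabilities

In this section $G$ is any positive definite $N\times N$ correlation matrix, with off-diagonal entries $\rho_{ij}$. Directions $B$ are symmetric with zero diagonal.

### 3.1 Centering and row contraction

For $t>0$ define
$$
\Lambda(G)=\min_{a\in\mathbb R^N}\log\mathbb E\big[e^{a\cdot\xi}\mathbf 1_{\{\xi\le t\mathbf 1\}}\big]=\min_a\Big[\tfrac12a^{\mathsf T}Ga+f(G,t\mathbf 1-Ga)\Big].\tag{11}
$$
Taking $a=0$ shows that $\Lambda(G)\le\log P(G,t\mathbf 1)$. The objective is strictly convex, and it is coercive because the origin is interior to the orthant. Its minimizer $a$ is therefore unique and smooth in $G$.

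Unless otherwise specified, derivatives of $f$ are evaluated at $b=t\mathbf 1-Ga$. Stationarity says that $a=\nabla f$. Equivalently, the probability measure
$$
\mu\propto e^{a\cdot x}\mathbf 1_{\{x\le t\mathbf 1\}}\,N(0,G)
$$
has mean zero. Differentiating (11) and using (8) gives
$$
\partial_B\Lambda=\tfrac12\sum_{i,j}B_{ij}f_{ij}.\tag{12}
$$

For $x\in\mathbb R^U$, let $b^x$ equal $x-(Ga)_U$ on $U$ and $b$ elsewhere. Write
$$
m_U(x)=P_U(b^x)/P(b)=\varphi_U(x)e^{g_U(x)}.\tag{13}
$$
On $\{x\le t\mathbf 1\}$ this is the $U$-marginal density of $\mu$. By (9), $g_U$ is concave.

**Lemma 3 (Row contraction).** *Replacing every $\rho_{ij}$ by $s_is_j\rho_{ij}$, with $s\in[0,1]^N$, does not increase $\Lambda$.*

*Proof.* The operation preserves positive definiteness, and we may contract one row and its column at a time. By (12), it suffices to show that $\sum_{j\ne i}\rho_{ij}f_{ij}\ge0$ at every $G$. Equation (10) with $U=\{i\}$ gives
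$$
\sum_{j\ne i}\rho_{ij}f_{ij}=-ta_i-f_{ii}.
$$
Write $m=\varphi e^g$ for the $i$th marginal. It has mean zero and $g$ is concave, so
$$
a_i=m(t)=\int_{-\infty}^t\big(g'(x)-x\big)m(x)\,dx\ge g'(t).
$$
Therefore $f_{ii}=m'(t)-a_i^2=a_i(-t+g'(t)-a_i)\le-ta_i$. ∎

### 3.2 Marginals under weak correlation

For the rest of Section 3, $\eta>0$ is small, $d$ is sufficiently large in terms of $\eta$, and $t\ge t_d$. Let $\mathcal D$ be the convex set of positive definite correlation matrices with
$$
|\rho_{ij}|\le\eta,\qquad\sum_{j\ne i}\rho_{ij}^2\le3\ \text{ for each }i,\qquad\|G-I\|\le L:=\sqrt{2d}.
$$
Put $\delta=\theta^{8/9}$. Since $\theta\le d^{-9/5}$,
$$
d\le\theta^{-5/9},\qquad N\le2\theta^{-10/9},\qquad L\le2\theta^{-5/18}.\tag{14}
$$
We write $X=O^*(Y)$ if $|X|\le e^{K\eta t^2}Y$ for an absolute constant $K$ independent of $\eta$. This absorbs constants and powers of $t$. The notation is used finitely many times, so $\eta$ can be chosen to make every such factor at most $\theta^{-1/36}$. We fix such an $\eta$, which is an absolute constant.

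For $G\in\mathcal D$ and $|U|\le5$, we have $\|G_U^{-1}\|_{\rm op}\le2$. Thus the matrix $\beta$ in (9) has entries of modulus at most $C\eta$, and $\|\beta\|\le C$. The covariance $\Gamma=G_{U^c}-\beta G_{UU^c}$ of $\zeta$ has diagonal entries in $[1/2,1]$ and rows of Euclidean norm at most $3$.

**Lemma 4 (Boundary densities).** *Let $G\in\mathcal D$, $|U|\le5$ and $j\notin U$. Suppose that $|b'|_\infty\le t+1$ and $b'_i\ge t-1$ for all $i\notin U$. Then*
$$
P_{U\cup\{j\}}(b')/P_U(b')=O^*(\theta).
$$

*Proof.* Put $z=b'_{U^c}-\beta b'_U$. Its least coordinate $u$ is at least $(1-C\eta)t$. For $s\ge0$, let $y(s)$ be the gradient of the logarithm of the distribution function of $\zeta$ at $z+s\mathbf 1$. The ratio to be bounded is $y_j(0)$.

Conditioned on $\zeta\le z+s\mathbf 1$, the vector $\zeta$ has mean $-\Gamma y(s)$, and $y_j(s)$ is its $j$th marginal density at the endpoint. If $|y(s)|_\infty\le1/(3\sqrt N)$, every coordinate of this mean has modulus at most one. Then (L) and (14) give
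$$
|y(s)|_\infty\le e^{-(u-2)^2/2}=O^*(\theta),
$$
which is below $1/(6\sqrt N)$. Since $y$ is continuous and tends to zero as $s\to\infty$, this bound persists down to $s=0$. ∎

**Lemma 5 (Logarithmic derivatives).** *For $G\in\mathcal D$ and $i\ne j$,*
$$
f_{ii}=-t\theta+O^*(\theta\delta),\qquad f_{ij},\,f_{iij}=O^*\big(\theta^2(\delta+|\rho_{ij}|)\big),
$$
$$
f_{iijj}=p'(\rho_{ij})-t^2\theta^2+O^*(\theta^2\delta).
$$
*If a multi-index $\nu$ has order at most four and support $U$ with $|U|\ge3$, then*
$$
\partial^\nu f=O^*\Big(\theta^{|U|}\Big(\delta+\sum_{e\ne e'}|\rho_e\rho_{e'}|\Big)\Big),
$$
*where $e,e'$ range over the unordered pairs in $U$.*

*Proof.* The marginals of $\mu$ are centered, so (L) gives $a_i=O^*(\theta)$. Hence $|Ga|_\infty=O^*(\sqrt N\theta)$, which is at most one. Lemma 4 therefore applies at $b^x$ for all $x\in[-t,t]^U$.

*The marginals are nearly Gaussian.* Fix $U$ with $1\le|U|\le4$ and write $g=g_U$. Let $F$ be the logarithm of the distribution function of $\zeta$. By (9),
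$$
g(x)=\text{const}+x^{\mathsf T}G_U^{-1}(Ga)_U+F(z),\qquad z=b_{U^c}-\beta\big(x-(Ga)_U\big).
$$
For $x\in[-t,t]^U$, Lemma 4 gives $F_j=O^*(\theta)$, and two applications give $F_{jl}=O^*(\theta^2)$ for $j\ne l$. Identity (10) for $\zeta$ reads
$$
\sum_l\Gamma_{jl}(F_{jl}+F_jF_l)=-z_jF_j,
$$
so $F_{jj}=O^*(\theta+\sqrt N\theta^2)=O^*(\theta)$. Thus $\|\nabla^2F\|_{\rm op}=O^*(\theta+N\theta^2)=O^*(\delta)$. Since $\|\beta\|\le C$, we get $\nabla^2g=O^*(\delta)$ on the cube. Also $h=\nabla g(0)=O^*(\sqrt N\theta)$, so $|h|\le1$.

The function $r(x)=g(x)-g(0)-h\cdot x$ is $O^*(\delta)$ on the cube, and it is nonpositive everywhere by concavity. Let $\gamma=N(G_Uh,G_U)$. The $U$-marginal of $\mu$ is
$$
e^{g(0)+h^{\mathsf T}G_Uh/2}\;e^{r(x)}\mathbf 1_{\{x\le t\mathbf 1\}}\,d\gamma(x).
$$
The integral of $1+|x|$ against $\gamma$ outside the cube is $O^*(\theta)$, so
$$
\int(1+|x|)\big(1-e^{r(x)}\mathbf 1_{\{x\le t\mathbf 1\}}\big)\,d\gamma=O^*(\delta).
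$$
The marginal has mean zero, which forces $h=O^*(\delta)$. It has mass one, which then forces $g(0)=O^*(\delta)$. Hence $g$, $\nabla g$ and $\nabla^2g$ are all $O^*(\delta)$ at $t\mathbf 1$.

*Passing to the logarithm.* Let $\nu$ have support $U$, order at most four and entries at most two. This covers all derivatives in the statement. The multi-index $\nu-\mathbf 1_U$ has order at most two, so (13) gives
$$
\frac{\partial^\nu P}P=(\partial^{\nu-\mathbf 1_U}m_U)(t\mathbf 1)=J_\nu+O^*(\theta^{|U|}\delta),\qquad J_\nu:=(\partial^{\nu-\mathbf 1_U}\varphi_U)(t\mathbf 1).
$$
By the formula for the Gaussian density, $J_\nu$ and its first two derivatives in the correlations are $O^*(\theta^{|U|})$ whenever all $|\rho_e|\le\eta$.

The moment–cumulant formula expresses $\partial^\nu f$ as a sum of products of ratios $\partial^{\nu'}P/P$, indexed by partitions of the differentiated indices. Replace each ratio by $J_{\nu'}$ and call the result $\tilde f_\nu$. In each product the supports cover $U$. Therefore
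$$
\partial^\nu f=\tilde f_\nu+O^*(\theta^{|U|}\delta),
$$
and the first two derivatives of $\tilde f_\nu$ in the correlations are $O^*(\theta^{|U|})$.

If $U$ splits into two nonempty uncorrelated parts, the $J_{\nu'}$ factor across the split, and the mixed cumulant $\tilde f_\nu$ vanishes. For $|U|=2$ this gives the bounds on $f_{ij}$ and $f_{iij}$. For $|U|\ge3$ it shows that $\tilde f_\nu$ vanishes when at most one correlation is nonzero. Switching on the correlations one at a time then writes $\tilde f_\nu$ as a sum of mixed second differences, which gives the last bound.

Finally, $\tilde f_{ii}=-t\theta-\theta^2$. In $\tilde f_{iijj}$, the partitions $\{iijj\}$ and $\{ii\}\{jj\}$ contribute $p'(\rho_{ij})$ and $-t^2\theta^2$. Every other partition contributes $O^*(\theta^3)$. ∎

### 3.3 Comparison with the pair energy

**Proposition 6 (Hessian comparison).** *Let $\mathcal R(G)=\Lambda(G)-\Lambda(I)-\mathcal E(G)$ and $\kappa=\theta^{2+1/36}/d$. Under the standing assumptions of Section 3.2, $\mathcal R$ and its gradient vanish at $I$, and*
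$$
|\partial_B^2\mathcal R(G)|\le\kappa\|B\|^2\qquad(G\in\mathcal D).
$$
*In particular, $|\mathcal R|\le\kappa d$ on $\mathcal D$.*

*Proof.* The statements at $I$ follow from (12) and $w(0)=w'(0)=0$. The last assertion follows from the Hessian bound by Taylor's theorem.

Take $\|B\|=1$. Put $A=(f_{ij})$ and $v_l=\sum_{i,j}B_{ij}f_{ijl}$. At fixed $b$, (8) gives
$$
\partial_Bf=\tfrac12\sum_{l,m}B_{lm}(f_{lm}+f_lf_m).
$$
Let a dot denote differentiation along $G+sB$, and put $z=\dot b+Ba=-G\dot a$. Differentiating $a=\nabla f$ gives $\dot a=Az+v/2$, so $(I+GA)z=-Gv/2$. Differentiating (12) gives
$$
\partial_B^2\Lambda=\tfrac14\sum_{i,j,l,m}B_{ij}B_{lm}f_{ijlm}+\tfrac12\operatorname{Tr}(BABA)+\tfrac12v\cdot z.\tag{15}
$$
We estimate the three terms using Lemma 5, Cauchy–Schwarz and (14).

In the first sum, the terms with two distinct indices contribute
$$
\tfrac12\sum_{i\ne j}p'(\rho_{ij})B_{ij}^2-\tfrac12t^2\theta^2+O^*(\theta^2\delta).
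$$
Those with three distinct indices contribute $O^*$ of
$$
\theta^3\sum|B_{ij}B_{il}|\big(\delta+|\rho_{ij}\rho_{il}|+|\rho_{jl}|\big)\le\theta^3(N\delta+3+L)\le C\theta^{2+13/18}.
$$
Those with four distinct indices contribute $O^*$ of
$$
\theta^4\sum|B_{ij}B_{lm}|\big(\delta+|\rho_{ij}\rho_{lm}|+|\rho_{jl}|\big)\le\theta^4(N^2\delta+L^2+NL)\le C\theta^{2+11/18}.
$$

For the second term,
$$
\|A+t\theta I\|_{\rm op}=O^*\big(\theta\delta+\theta^2(N\delta+L)\big)=O^*(\theta^{1+13/18}).
$$
That term is therefore $\frac12t^2\theta^2+O^*(\theta^{2+13/18})$.

For the third term, split $v_l$ according to whether $l\in\{i,j\}$. For distinct indices use $f_{ijl}=O^*(\theta^3(\delta+|\rho_{il}|+|\rho_{jl}|))$. This gives
$$
|v|=O^*\big(\theta^2(\sqrt N\delta+1)+\theta^3(N^{3/2}\delta+\sqrt NL)\big)=O^*(\theta^2).
$$
Since $\|G\|_{\rm op}\le1+L$, we have $\|GA\|_{\rm op}\le1/2$. Hence $v\cdot z=O^*(L\theta^4)$.

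The two terms $\frac12t^2\theta^2$ cancel, and $\frac12\sum p'(\rho_{ij})B_{ij}^2=\partial_B^2\mathcal E$. Thus $\partial_B^2\mathcal R=O^*(\theta^{2+11/18})$. This is at most $\kappa$ by the choice of $\eta$ and the bound $\theta^{10/18}\le1/d$. ∎

## 4. Extremality among arbitrary state lists

### 4.1 Comparison of distribution functions

**Theorem 7 (Unrestricted comparison above a threshold).** *There are absolute constants $c,t_0>0$ with the following property. For every $d\ge3$, every list $\mathcal S$ of $d(d+1)$ pure states in $\mathbb C^d$, and every $t\ge\max\{t_0,t_d\}$,*
$$
\log\mathbb P(M_{\mathcal S}\le t)\ \ge\ \log\mathbb P(M_*\le t)+c\,\varphi(t)^2D(\mathcal S).\tag{16}
$$
*In particular, the two probabilities agree at such a threshold if and only if $\mathcal S$ is a complete MUB system.*

*Proof.* Appendix A treats each fixed $d$ for large $t$. We may therefore assume that $d$ is large, so that Section 3 applies, $\varepsilon\le\eta$ and $w(\eta)\ge3\alpha$.

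For a correlation matrix $\Sigma$ and $0<\tau<1$, the matrix $\Sigma^\tau=I+\tau(\Sigma-I)$ is positive definite. By symmetry and (L), the minimizer in (11) for $G_*^\tau$ is a multiple of $\mathbf 1$ that stays bounded as $\tau\uparrow1$. Also $G_*^\tau\mathbf 1=(1-\tau)\mathbf 1$. Continuity of $P$ gives
$$
\log P(G_*,t\mathbf 1)=\lim_{\tau\uparrow1}\Lambda(G_*^\tau),\qquad\log P(G,t\mathbf 1)\ge\limsup_{\tau\uparrow1}\Lambda(G^\tau).\tag{17}
$$

By Brouwer's theorem there is $s\in[0,1]^N$ with
$$
s_i=1\Big/\max\Big\{1,\ \max_{j\ne i}\frac{s_j\rho_{ij}}\eta,\ \Big(\tfrac13\sum_{j\ne i}s_j^2\rho_{ij}^2\Big)^{1/2}\Big\}\qquad\text{for all }i.
$$
Let $G_1$ be the correlation matrix with off-diagonal entries $s_is_j\rho_{ij}$. These lie in $[-\varepsilon,\eta]$, and their squares sum to at most $3$ in each row. If $s_i<1$, then row $i$ contains an entry equal to $\eta$ or has off-diagonal square sum exactly $3$. Let $m$ be the number of indices with $s_i<1$.

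*Case 1: $m\ge1$ or $e_2\ge1$.* The submatrix on the $N-m$ uncontracted indices has rank at most $N/(1+\varepsilon)$. Its off-diagonal square sum is therefore at least
$$
\frac{(1+\varepsilon)(N-m)^2}N-(N-m)\ge N\varepsilon-2m.
$$
By Lemma 2, each contracted row contributes at least $3\alpha$ to $2\mathcal E(G_1)$. Thus $2\mathcal E(G_1)\ge\alpha(N\varepsilon+m)$. If $m=0$, we also have $2\mathcal E(G_1)\ge\alpha(N\varepsilon+e_2)$. In either situation,
$$
2\mathcal E(G_1)\ge\alpha(N\varepsilon+1).
$$

Contract all correlations of $G_1$ by a common factor until equality holds, and call the result $G_2$. Lemma 2 gives $\|G_2-I\|^2\le N\varepsilon+1\le2d$, so $G_2^\tau\in\mathcal D$. Lemma 3 gives $\Lambda(G^\tau)\ge\Lambda(G_2^\tau)$. By (17) and Proposition 6,
$$
\log\frac{P(G,t\mathbf 1)}{P(G_*,t\mathbf 1)}\ge\mathcal E(G_2)-\mathcal E(G_*)-2\kappa d=\frac\alpha2-2\theta^{2+1/36}\ge c\theta^2.
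$$
This proves (16), since $D\le1$.

*Case 2: $m=0$ and $e_2<1$.* Now $G^\tau\in\mathcal D$. At $G_*^\tau$ the function $P$ factors over the blocks. By (12) and $w'(0)=0$, the gradient of $\mathcal R$ vanishes on pairs from different blocks. By symmetry it therefore equals $\gamma(G_*-I)$ for a scalar $\gamma$. Integrating the Hessian bound from $I$ gives $|\gamma|\le\kappa$.

Taylor's theorem, (4) and Lemma 1 now yield
$$
|\mathcal R(G^\tau)-\mathcal R(G_*^\tau)|\le\kappa|\langle G_*-I,\Delta\rangle|+\tfrac\kappa2\|\Delta\|^2\le C\kappa d(e_2+e_3).
$$
Together with (7) and (17), this gives
$$
\log\frac{P(G,t\mathbf 1)}{P(G_*,t\mathbf 1)}\ge\big(c\theta^2-C\theta^{2+1/36}\big)(e_2+e_3).
$$
For large $d$ the first factor is at least a constant multiple of $\theta^2$. Lemma 1 gives $e_2+e_3\ge cD$, which proves (16). ∎

By (8) and (9), $P$ is nondecreasing in each correlation, which is Slepian's inequality. Since $N(1-\Phi(t_d))\ge cd^{1/5}/\sqrt{\log d}$, it follows for large $d$ that
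$$
P(G_*^\tau,t_d\mathbf 1)\le\Phi(t_d)^N\le e^{-d^{1/6}}\qquad(0<\tau\le1).\tag{18}
$$
This is the bound on the omitted tail stated in the introduction.

### 4.2 Gaussian width and increasing convex order

A small omitted tail does not by itself order the expectations, because the gain in (16) tends to zero near a complete system. We must show that any loss in that tail is also proportional to $D$.

**Theorem 8 (Unrestricted extremality in high dimension).** *There is an absolute $d_0$ such that the following hold for $d\ge d_0$ and every list $\mathcal S$ of $d(d+1)$ density matrices on $\mathbb C^d$.*

1. *$\mathbb E\,\Theta(M_{\mathcal S})\le\mathbb E\,\Theta(M_*)$ for every nondecreasing convex $\Theta:\mathbb R\to\mathbb R$.*
2. *If the states are pure, then $W_*-W(\mathcal S)\ge d^{-5}D(\mathcal S)$.*
3. *$W(\mathcal S)=W_*$ if and only if $\mathcal S$ is a complete MUB system.*

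*Proof.* Suppose first that the states are pure. Put $D=D(\mathcal S)$ and
$$
\Psi(t)=P(G,t\mathbf 1)-P(G_*,t\mathbf 1).
$$
For large $d$, Theorem 7 gives $\Psi\ge0$ on $[t_d,\infty)$. On the unit interval starting at $2\sqrt{\log d}$, we have $P(G_*,t\mathbf 1)\ge1-Nq\ge1/2$ and $\varphi(t)^2\ge d^{-4-o(1)}$. Hence
$$
\int_{t_d}^\infty\Psi(t)\,dt\ge2d^{-5}D.\tag{19}
$$
For $t<0$ we have $\Psi(t)\ge0$, since $M_*\ge0$. We claim that
$$
\Psi(t)\ge-d^{-6}D\qquad(0\le t\le t_d).\tag{20}
$$

If $D\ge d^{-8}$, this follows from (18). Otherwise $\|\Delta\|^2=dD\le d^{-7}$, and the segment from $G_*^\tau$ to $G^\tau$ lies in $\mathcal D$. Along it, Lemma 4 at the threshold $t_d$ gives $P_U(t_d\mathbf 1)\le P(t_d\mathbf 1)$ for $|U|\le4$. By (8), $\log P(t_d\mathbf 1)$ changes by at most $N\|\Delta\|\le1$ along the segment. So (18) gives $P_U(t_d\mathbf 1)\le e^{1-d^{1/6}}$ there.

Now take $b=t\mathbf 1$ with $0\le t\le t_d$ in (9). The second factor is nondecreasing in $t$, because $\mathbf 1-\beta\mathbf 1\ge0$. The first is at most $d^C$ times its value at $t_d$. By (R), all derivatives of $P$ of order at most four at $t\mathbf 1$ are bounded along the segment by
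$$
\omega=d^Ce^{-d^{1/6}}.
$$

At $G_*^\tau$, the derivatives $P_{ij}$ with $i\ne j$ take two values $P_{\rm in},P_{\rm out}\in[0,\omega]$, according to whether $i$ and $j$ share a block. Let $\ell$ be the sum of $\Delta_{ij}$ over ordered pairs sharing a block. By (3) and (4),
$$
0\le\ell=\frac{\|\Delta\|^2-e_2}{2\varepsilon}\le d\|\Delta\|^2.
$$
The first derivative in the direction $\Delta$ therefore satisfies
$$
2\,\partial_\Delta P=P_{\rm out}e_1+(P_{\rm in}-P_{\rm out})\ell\ge-d\omega\|\Delta\|^2.
$$
The second derivative along the segment has modulus at most $N^2\omega\|\Delta\|^2$. Applying Taylor's theorem and letting $\tau\uparrow1$ gives $\Psi(t)\ge-2N^2\omega dD$. This proves (20) for large $d$.

For every $s$,
$$
\mathbb E(M_*-s)_+-\mathbb E(M_{\mathcal S}-s)_+=\int_s^\infty\Psi(t)\,dt.
$$
This is nonnegative for $s\ge t_d$. For $s<t_d$, (19) and (20) bound it below by $(2d^{-5}-t_dd^{-6})D\ge d^{-5}D$. Nonnegativity for all $s$ is the standard characterization of the order in assertion 1. Letting $s\to-\infty$ proves assertion 2, and hence assertion 3, for pure states.

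For mixed states, independently replace each $\varrho_i$ by one of its eigenvectors, chosen with the eigenvalues as probabilities. For fixed $H$, the maximum $M_{\mathcal S}$ is at most the average of the resulting maxima. Jensen's inequality gives assertion 1.

If $W(\mathcal S)=W_*$, every choice of positive probability must be a complete MUB system. The projectors of such a system sum to $(d+1)I$, so any one is determined by the others. No $\varrho_i$ can then have two positive eigenvalues, and $\mathcal S$ is itself a complete system. ∎

### 4.3 Scope of the theorems

We have not computed $t_0$ or $d_0$, and Theorem 8 makes no claim for small dimensions. We also do not prove (1) for arbitrary lists below the threshold of Theorem 7. For basis unions, that range is covered by [1].

Neither theorem assumes that a complete system exists. If none does, the distribution-function and width bounds are strict within their stated ranges. Both theorems concern the isotropic ensemble and give no conclusion for local or otherwise anisotropic Hamiltonians.

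## 5. Conclusion

In every sufficiently large dimension that admits a complete MUB system, maximizing the Gaussian width over all $d(d+1)$-state ensembles forces the states to be pure, to split into orthonormal bases, and to be unbiased across those bases. For pure states the only quantum inputs are the dimension of the traceless operator space and the nonnegativity of transition probabilities. It remains open whether these two constraints imply (1) in every dimension and at every threshold.

## Appendix A. Large thresholds in a fixed dimension

Fix $d\ge3$. We prove (16) for all sufficiently large $t$. Here constants may depend on $d$, and $\eta>0$ is chosen small in terms of $d$. This suffices, because Theorem 7 uses the appendix for only finitely many dimensions. Since $\log x-\log y\ge x-y$ for $0<y\le x\le1$, it is enough to show that
$$
\Psi(t)=P(G,t\mathbf 1)-P(G_*,t\mathbf 1)\ge c\theta^2D.
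$$

Suppose that some $\rho_{ij}\ge\eta$. By (6), $\mathbb P(M_{\mathcal S}>t)\le Nq-w(\eta)$. Bonferroni's inequality gives $\mathbb P(M_*>t)\ge Nq-N^2q^2$. Since $q\le\theta$ for $t\ge1$, Lemma 2 gives $\Psi(t)\ge\theta^2$ for large $t$.

Otherwise all $\rho_{ij}<\eta$. In the identity
$$
\sum_{i\ne j}\rho_{ij}(\rho_{ij}+\varepsilon)=e_2+\varepsilon e_1\ge0,
$$
the positive terms on the left sum to at most $2\eta N^2$. Hence $e_2\le2\eta N^2$ and $e_3\le\sum|\rho_{ij}|(\rho_{ij}+\varepsilon)\le4\eta N^2$. By Lemma 1, $\|\Delta\|\le C\sqrt\eta$.

Inclusion–exclusion and (6) give
$$
\Psi(t)=\tfrac12\theta^2e_1+\mathcal E(G)-\mathcal E(G_*)+V(G)-V(G_*),\tag{21}
$$
where
$$
V(G)=\sum_{|T|\ge3}(-1)^{|T|}P(G_T,-t\mathbf 1).
$$
We claim that the first two derivatives of $V$ in the correlations are $O(\theta^{5/2})$ on the segment from $G_*^\tau$ to $G^\tau$, uniformly for $\tau$ near one. By (8) and (R), it suffices to bound
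$$
(t/\sigma_U)^4\,\varphi_U(t\mathbf 1)\,\mathbb P(\xi_{T\setminus U}\ge t\mathbf 1\mid\xi_U=t\mathbf 1)\qquad(U\subset T,\ 2\le|U|\le4).\tag{22}
$$
All correlations on the segment lie in $[-1/2,\eta]$.

If $|U|=2$, then $\sigma_U\ge1/2$ and $\varphi_U(t\mathbf 1)\le Ce^{-t^2/(1+\eta)}$. Any coordinate in $T\setminus U$ has conditional mean at most $4\eta t$ and conditional variance at most one. So (22) is $O(\theta^{5/2})$ for small $\eta$.

If $|U|\ge3$, put $Q=\mathbf 1^{\mathsf T}G_U^{-1}\mathbf 1$. Cauchy–Schwarz gives $Q\ge|U|^2/(\mathbf 1^{\mathsf T}G_U\mathbf 1)\ge2.9$. We also have $Q\ge c/\sigma_U$. If $U$ contains no whole block of $G_*$, this holds because $\sigma_U$ is bounded below. Otherwise $U$ contains exactly one, since $2d>4$. Then $(G_*)_U$ has a simple zero eigenvalue, and the lowest unit eigenvector of $G_U$ is close to the normalized indicator of that block. Its inner product with $\mathbf 1$ is bounded away from zero, which gives the bound.

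Thus $Q\ge2.6+c/\sigma_U$, and (22) is at most $t^4\sigma_U^{-6}e^{-t^2Q/2}=O(\theta^{5/2})$. This proves the claim.

By symmetry, the gradient of $V$ at $G_*^\tau$ is a combination of $\mathbf 1\mathbf 1^{\mathsf T}-I$ and $G_*-I$. Taylor's theorem, (4) and Lemma 1 give, as $\tau\uparrow1$,
$$
|V(G)-V(G_*)|\le C\theta^{5/2}(e_1+e_2+e_3).
$$
By (7), the other terms of (21) sum to at least $c\theta^2(e_1+e_2+e_3)$. For large $t$, Lemma 1 therefore gives $\Psi(t)\ge c\theta^2D$. ∎
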